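# THE PRICE OF FUNCTION APPROXIMATION IN THE DUAL SPACE: A GROTHENDIECK INEQUALITY FOR WASSERSTEIN-ROBUST LINEAR-QUADRATIC MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-free distributionally robust reinforcement learning computes worst-case transitions through a dual problem with one multiplier per state-action pair. On large state spaces these multipliers must be approximated, and existing guarantees leave the resulting error unevaluated. We determine the exact price of the coarsest such approximation for linear dynamics, quadratic costs and $(s,a)$-rectangular Wasserstein-$\ell$ uncertainty, $\ell\ge2$. Multipliers that ignore both state and action give a linear policy whose worst-case cost is within a factor $1+\pi/2$ of that of the best nonlinear, history-dependent policy. This holds for every dimension, horizon, discount factor, radius and finite-variance noise law. For Gaussian noise the factor is $\pi/2$, and the approximation costs no more than enlarging the radius by $\sqrt{\pi/2}\approx1.25$. For other noise the radius factor is the Khintchine constant of the noise. As bounds on the value these constants are sharp, and improving on $\sqrt{\pi/2}$ by any method is NP-hard. For the average cost one scalar multiplier suffices, and model-free Q-learning attains the guarantee from a single trajectory of length $O(1/\epsilon^2)$.

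## 1 INTRODUCTION

Distributionally robust reinforcement learning (DRRL) uses data from a nominal model to find a policy that performs well under perturbed dynamics. In the standard rectangular formulation, an adversary has a separate budget at every state-action pair (Iyengar, 2005; Nilim & El Ghaoui, 2005). Duality turns each budget into a multiplier and each worst-case expectation into a nominal one, which is what makes model-free learning possible. It also creates a second unknown function on the state-action space.

Mandal et al. (2025) approximate this function with linear features and prove finite-time bounds for robust TD learning and Q-learning from one trajectory, for total variation and Wasserstein sets. Panaganti et al. (2022) use a dual function class in the offline setting. These bounds contain a dual approximation error, and they do not say whether a small dual class can control it on a large state space. Cheng et al. (2026) avoid a dual class by learning the transition law nonparametrically, at rates whose exponents deteriorate with the dimension.

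The basic test case for function approximation is the linear-quadratic (LQ) model. Yang (2021) and Kim & Yang (2023) replace the Wasserstein constraint by a fixed penalty, obtain a Riccati recursion, and deduce an upper bound on the constrained cost. Similar relaxations are used for bounded disturbances (Löfberg, 2003), where exact feedback formulations grow exponentially with the horizon (Scokaert & Mayne, 1998). These bounds are one-sided. They leave open whether a nonlinear policy could do far better.

Linear policies are exactly optimal in some other settings: against an adversary restricted to independent noise (Taşkesen et al., 2023), in certain scalar problems (Bertsimas et al., 2010), and when the robust backup preserves affine structure (Murthy & Padmanabhan, 2026). Linear estimators are optimal up to logarithmic factors in a broad class of static problems (Juditsky & Nemirovski, 2018). The closest mathematical precedent is the little Grothendieck inequality, in the form due to Nesterov (1998). It shows that a multiplier bound for one convex quadratic form on a cube is tight within $\pi/2$. It concerns a fixed form, with no nominal noise and no controller that reacts.

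In summary, we know of no dimension-free comparison between a small dual class and the true rectangular optimum in this model. We prove one and show that it is optimal.

**Contributions.**

1. **The exact price of sharing multipliers.** State-independent multipliers lose a factor of at most $1+\pi/2$ in cost, and at most the Khintchine constant of the noise in radius (Theorem 1). The benchmark is the optimum over all policies.
2. **Richer features cannot improve the worst case.** Both constants are sharp for the value. For Gaussian noise, no polynomial-time algorithm approximates the value better unless P = NP, whatever features it uses (Theorem 2).
3. **One dual parameter for the average cost.** A single multiplier and a static linear feedback achieve the same factors (Theorem 3).
4. **Robust Q-learning.** A model-free, single-trajectory algorithm attains these factors with no further approximation term (Theorem 4).

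## 2 MODEL AND PRELIMINARIES

**Model.** States lie in $\mathbb R^n$ and actions in a Euclidean space. Starting from $S_0=s_0$, the nominal dynamics are
$$S_{t+1}=A_tS_t+B_tU_t+D_t\xi_t,\qquad 0\le t<T.$$
The vectors $\xi_t$ are i.i.d. with mean zero and identity covariance. The matrices $D_t$ are arbitrary, and $\Sigma_t:=D_tD_t^\top$. Let $p_t(\cdot|s,u)$ be the nominal kernel. Writing $|x|_Q^2=x^\top Qx$, the cost to be minimized is
$$\sum_{t<T}\big(|S_t|_{Q_t}^2+|U_t|_{R_t}^2\big)+|S_T|_{Q_T}^2,\qquad Q_t\succeq0,\ R_t\succ0. \tag{1}$$
A discount factor is absorbed into $Q_t$ and $R_t$. Policies may be nonlinear, randomized and history-dependent. Evaluation of a fixed linear policy is the special case $B_t=0$.

**Uncertainty sets and robust values.** Fix $\ell\in[2,\infty]$ and $\delta>0$. After seeing the history and the action, the adversary chooses the law of $S_{t+1}$ from
$$\{q:\ W_\ell(q,\,p_t(\cdot|S_t,U_t))\le\delta\},$$
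where $W_\ell$ is the Wasserstein distance for the Euclidean metric. We exclude $\ell<2$ because those balls have unbounded second moments.

Let $J_\ell^\pi(\delta)$ be the supremum of the expected cost of a policy $\pi$ over measurable adversaries, and let $J_\ell(\delta):=\inf_\pi J^\pi_\ell(\delta)$. Then $J_\infty\le J_\ell\le J_2$. The case $D_t=0$, $\ell=\infty$ is classical minimax control with a bound on each disturbance.

For a time-invariant model, the robust average cost $\bar J^\pi_\ell(\delta)$ is the limit superior of $J_\ell^\pi(\delta)/T$ as $T\to\infty$. Set $\bar J_\ell:=\inf_\pi\bar J^\pi_\ell$.

### 2.1 FUNCTION APPROXIMATION IN THE DUAL SPACE: CHALLENGES

**Shared multipliers.** For $\ell=2$, the worst-case expectation of $V$ at $(t,s,u)$ is (Gao & Kleywegt, 2023)
$$\inf_{\lambda\ge0}\Big\{\lambda\delta^2+\mathbb E_{S'\sim p_t(\cdot|s,u)}\sup_y\big[V(y)-\lambda|y-S'|^2\big]\Big\}. \tag{2}$$
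Dual function approximation sets $\lambda=\psi(t,s,u)^\top\nu$. We take $\psi$ to be the indicator of the time step, so that all states and actions share one number $\lambda_t$. We use this backup for every $\ell\ge2$.

Quadratic functions are then closed under the backup. For $0\preceq P\prec\lambda I$ and $M\succeq0$, define
$$M_\lambda(P):=\lambda^2(\lambda I-P)^{-1}-\lambda I,\qquad |s|^2_{\mathcal R_t(M)}:=\min_u\big\{|s|_{Q_t}^2+|u|_{R_t}^2+|A_ts+B_tu|_M^2\big\}.$$
Expanding both sides shows that
$$|y+v|_P^2-\lambda|v|^2=|y|^2_{M_\lambda(P)}-\big|v-(\lambda I-P)^{-1}Py\big|^2_{\lambda I-P}. \tag{3}$$
The approximate dynamic program is therefore the Riccati recursion of the penalized game (Başar & Bernhard, 1995; Kim & Yang, 2023):
$$P_T=Q_T,\qquad M_t=M_{\lambda_t}(P_{t+1}),\qquad P_t=\mathcal R_t(M_t).$$
Call $\lambda=(\lambda_t)_{t<T}$ *admissible* if $P_{t+1}\prec\lambda_tI$ for all $t$. The minimizing actions $u=K_ts$ define a linear policy $\pi_\lambda$. The *shared value* is
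$$J^{\rm sh}(\delta):=\inf_{\lambda\text{ admissible}}\Big\{\Gamma(\lambda)+\delta^2\sum_t\lambda_t\Big\},\qquad \Gamma(\lambda):=|s_0|_{P_0}^2+\sum_t\operatorname{tr}(\Sigma_tM_t). \tag{4}$$
For $Q_t\succ0$, this is a convex program after a change of variables (Appendix E.1). Since $\Gamma\ge0$,
$$J^{\rm sh}(\delta')\ge(\delta'/\delta)^2J^{\rm sh}(\delta)\qquad\text{for }\delta'\le\delta. \tag{5}$$
The average-cost version has a single multiplier:
$$\bar J^{\rm sh}(\delta):=\inf\big\{\lambda\delta^2+\operatorname{tr}(\Sigma M_\lambda(P)):\ 0\preceq P\prec\lambda I,\ \mathcal R(M_\lambda(P))\preceq P\big\}. \tag{6}$$

**Key challenges and our approach.** Take $V(y)=y^2$ and a deterministic nominal successor $m$. The exact backup is $(|m|+\delta)^2$, with multiplier $1+|m|/\delta$. A fixed multiplier gives $\lambda\delta^2+\lambda m^2/(\lambda-1)$. So the true value is not quadratic, and the sup-norm dual approximation error is infinite. Propagating this one-step error gives no bound at all.

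We instead construct one rectangular adversary that is costly for every policy. The difficulty is that the adversary must be nonlinear to respect its budget at every state, and a nonlinear policy might exploit that nonlinearity.

## 3 ROBUST LEARNING WITH SHARED MULTIPLIERS

### 3.1 THE KHINTCHINE CONSTANT OF THE NOISE

Define
$$\kappa:=\sup\Big\{\frac{\|X\|_{L^2}}{\|X\|_{L^1}}:\ 0\ne X=b+\sum_t a_t^\top\xi_t\Big\},\qquad \alpha:=\min\Big\{\kappa^2,\ 1+\frac\pi2\Big\},$$
where the sums are finite and the coefficients are deterministic. Lemma 2 shows that $\kappa\ge\sqrt{\pi/2}$, with equality for Gaussian noise. It also shows that $\kappa\le1+\sqrt{\max(m_4,3)}$ if $\mathbb E(a^\top\xi_0)^4\le m_4|a|^4$ for all $a$. Independent random signs have $\kappa=\sqrt2$ (Szarek, 1976). If $\kappa=\infty$, values at radius $\kappa\delta$ are read as $+\infty$.

### 3.2 ALGORITHM AND MAIN RESULTS

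#### 3.2.1 ROBUST Q-LEARNING ALGORITHM

The algorithm treats the time-invariant model with average cost. It knows $C:=\operatorname{diag}(Q,R)$ and $\mu:=\lambda_{\min}(C)$. It knows neither $A$, $B$ nor the noise law.

For $z=(s,u)$, the features $\phi(z)$ are the constant $1$ and the monomials $z_iz_j$, $i\le j$. Given a nominal trajectory and a symmetric matrix $M$, let $z^\top\hat H(M)z+\hat h(M)$ be the least-squares fit of $S_{k+1}^\top MS_{k+1}$ on $\phi(S_k,U_k)$, $k<N$. Both $\hat H$ and $\hat h$ are linear in $M$.

**Algorithm 1** Robust Q-learning with one dual parameter

1. **Input:** $N$ consecutive nominal transitions and an accuracy $\epsilon<\mu/2$.
2. Set $\bar H(M)=\hat H(M)+\epsilon\operatorname{tr}(M)I$ and $\bar h(M)=\hat h(M)+\epsilon\operatorname{tr}M$.
3. For each $\lambda=\mu(1+\epsilon)^i\le1/\epsilon$, $i\ge0$, set $P=0$ and repeat the following at most $1+n\lambda/\epsilon$ times:
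   - If $P\not\prec\lambda I$, go to the next $\lambda$. Otherwise freeze the target $M=M_\lambda(P)$.
   - Minimize $z^\top(C+\bar H(M))z$ over $u$. Write the minimizer as $Ks$ and the minimum as $s^\top P^+s$.
   - If $P^+\preceq P+\epsilon I$, record $K$ with the bound $(\lambda\delta^2+\bar h(M))/(1-\epsilon/\mu)$ and go to the next $\lambda$. Otherwise set $P=P^+$.
4. **Output:** the recorded feedback $\hat K$ with the smallest bound $\hat J$.

For fixed $\lambda$ this is least-squares Q-iteration for an LQ game, in the spirit of Al-Tamimi et al. (2007). Mandal et al. (2025) tune the dual parameter under the nominal state distribution. Here it is tuned to minimize the final bound.

#### 3.2.2 MAIN RESULTS

**Theorem 1** (Price of sharing). *For every model, every $\ell\in[2,\infty]$ and every $\delta>0$:*

*(a) Each admissible $\lambda$ satisfies $J_\ell^{\pi_\lambda}(\delta)\le\Gamma(\lambda)+\delta^2\sum_t\lambda_t$. Hence $J_\ell(\delta)\le J^{\rm sh}(\delta)$.*

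*(b) $J^{\rm sh}(\delta)\le J_\ell(\kappa\delta)$.*

*(c) $J^{\rm sh}(\delta)\le\alpha J_\ell(\delta)$.*

*For $T=\infty$, including discounted problems, define $J^{\rm sh}$ as the supremum of the finite-horizon shared values. Then (b) and (c) hold, and some linear policy has robust cost at most $J^{\rm sh}(\delta)$.*

**Remark 1.** Part (b) remains informative when $\delta$ is small. Let $J(0)$ be the optimal nominal cost. Since $\Gamma\ge J(0)$, inequality (5) also holds for $J^{\rm sh}-J(0)$. Thus
$$J^{\rm sh}(\delta)-J(0)\le\kappa^2\big(J_\ell(\delta)-J(0)\big),$$
so the part of the cost caused by uncertainty is itself approximated within $\kappa^2$.

**Theorem 2** (Optimality). *Fix $\ell\in[2,\infty]$.*

*(a) For every noise law and every $\rho<\kappa$, some model and radius have $J^{\rm sh}(\delta)>J_\ell(\rho\delta)$.*

*(b) The supremum of $J^{\rm sh}(\delta)/J_\ell(\delta)$ is $\pi/2$ over models with Gaussian $\xi_t$, and $1+\pi/2$ over all models.*

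*(c) Let $1\le\rho<\sqrt{\pi/2}$. It is NP-hard to compute a number in $[J_\ell(\delta),J_\ell(\rho\delta)]$, or in $[J_\ell(\delta),\rho^2J_\ell(\delta)]$, even when $B_t=0$ and $D_t=0$.*

**Theorem 3** (One multiplier). *Let the model be time-invariant, with $Q\succ0$, $\Sigma\succ0$ and $(A,B)$ stabilizable. Then (6) is feasible. Each feasible pair yields a static linear feedback whose robust average cost is at most the objective value of the pair. Moreover,*
$$\bar J_\ell(\delta)\le\bar J^{\rm sh}(\delta)\le\min\{\bar J_\ell(\kappa\delta),\ \alpha\bar J_\ell(\delta)\}.$$

**Assumption 1.** *The conditions of Theorem 3 hold and $\mathbb E|\xi_0|^8<\infty$. The behavior policy is $U_k=K_bS_k$ plus independent standard Gaussian noise, where $A+BK_b$ has spectral radius below one. Under its stationary law, $\mathbb E[\phi\phi^\top]\succ0$.*

The last condition is automatic for Gaussian noise.

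**Theorem 4** (Finite-time bound). *Under Assumption 1 there are constants $c_1,c_2,\epsilon_0>0$, depending on the model, $\delta$ and $K_b$, with the following property. For $\epsilon\le\epsilon_0$, with probability at least $1-c_1/(N\epsilon^2)$, Algorithm 1 returns $(\hat K,\hat J)$ satisfying*
$$\bar J_\ell^{\hat K}(\delta)\le\hat J\le\min\{\bar J_\ell(\kappa\delta),\ \alpha\bar J_\ell(\delta)\}+c_2\epsilon .$$

At any fixed confidence level, the sample complexity is therefore $O(1/\epsilon^2)$.

## 4 KEY IDEAS AND PROOF OUTLINE

We outline Theorem 1(b). Complete proofs are in the Appendix.

**Sharing multipliers pools the budgets.** Write the adversary's move as an additive perturbation $v_t$. Rectangularity constrains $v_t$ conditionally on every history, while a shared multiplier enforces only $\mathbb E|v_t|^2\le\delta^2$. The pooled adversary can concentrate its budget on sensitive states.

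**The pooled adversary need not hide or react.** We add a small Gaussian noise, which acts as a barrier and keeps the optimal multipliers admissible. The first-order conditions then give a perturbation $v^\circ$ that is affine in the noise variables and meets the pooled budgets. It forces a cost of nearly $J^{\rm sh}$ even on a controller that observes all past noise variables separately.

**Rounding.** By Hahn–Banach, Khintchine's inequality supplies a perturbation $\hat v_t$ with $|\hat v_t|\le\kappa\delta$ almost surely, whose projection onto the affine functions of the noise is exactly $v_t^\circ$. It uses no future noise, so it is a legal rectangular adversary.

**Projecting the policy.** Run any policy against $\hat v$, and project the whole closed-loop trajectory onto the affine functions of the noise. The projection commutes with the dynamics, preserves causality and does not increase the cost. The result is a causal response to $v^\circ$, so its cost is at least nearly $J^{\rm sh}$.

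Rounding followed by projection is a classical route to the static Grothendieck inequality (Rietz, 1974; Alon & Naor, 2006; Pisier, 2012). Here the same projection also linearizes the opponent's feedback strategy. It is applied once to the entire trajectory, so no loss accumulates over time.

## 5 DISCUSSION

In LQ models, a dual class with infinite sup-norm approximation error gives a constant-factor guarantee. For Gaussian noise, no efficient method approximates the value better in the worst case. We note one extension and several limits.

1. The method also applies to Kullback–Leibler balls around Gaussian kernels. Risk-sensitive control is optimal for the rectangular problem up to a factor $\pi/2$ in the radius (Appendix F).
2. The proof needs linear dynamics, quadratic costs, unconstrained actions and an observed state. We make no claim for general MDPs.
3. Theorem 2 concerns values, and hence certified bounds, in time-varying models. It does not exclude better uncertified policies, or better constants for time-invariant models.

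# A CONTENTS

1. Section B collects facts about the uncertainty sets and $\kappa$.
2. Sections C and D prove Theorems 1 and 2.
3. Section E proves Theorems 3 and 4.
4. Section F treats Kullback–Leibler sets.

# B PROPERTIES OF THE UNCERTAINTY SETS AND THE NOISE

A pair of square-integrable processes $(U,v)$ is *causal* for a filtration $(\mathcal F_t)$ if $U_t$ is $\mathcal F_t$-measurable, $\xi_t$ and $v_t$ are $\mathcal F_{t+1}$-measurable, and $\xi_t$ is independent of $\mathcal F_t$. Let $\mathcal C(U,v)$ be the expectation of (1) under
$$S_{t+1}=A_tS_t+B_tU_t+D_t\xi_t+v_t. \tag{7}$$
A policy's randomization is represented by an independent seed included in $\mathcal F_0$.

**Lemma 1.** *(a) The trajectory of any policy against any adversary of radius $\delta$ can be realized in the form (7), with the above measurability and independence, and with $\mathbb E[|v_t|^2\mid\mathcal F_t]\le\delta^2$.*

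*(b) Conversely, fix a process $(\xi,v)$ with the above measurability and independence, independent of the seed, such that $|v_t|\le\delta$ almost surely. Some adversary in the $W_\infty$ balls of radius $\delta$ generates the law of (7) against every policy.*

*Proof.* (a) We have $W_2\le W_\ell$. At each step, draw the nominal and actual successors from an optimal $W_2$ coupling, and draw $\xi_t$ from its conditional law given the nominal successor. Optimal couplings can be selected measurably (Villani, 2009, Corollary 5.22).

(b) Put $w_t=D_t\xi_t+v_t$. The history of states and actions determines $w_0,\dots,w_{t-1}$. Let the adversary draw $w_t$ from its conditional law given these values. Since $\xi_t$ is independent of them, the conditional law of $(D_t\xi_t,w_t)$ is almost surely a coupling with the nominal noise at distance at most $\delta$. On the exceptional null set, use the nominal kernel. ∎

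**Lemma 2.** *Adding an independent centered Gaussian term to $X$ in the definition of $\kappa$ does not change $\kappa$. In particular $\kappa\ge\sqrt{\pi/2}$. Equality holds for Gaussian noise, and $\kappa\le1+\sqrt{\max(m_4,3)}$ in general.*

*Proof.* Approximate the Gaussian term by normalized sums of unused noise variables. The second moment is unchanged. The first absolute moment converges, by the central limit theorem and uniform integrability.

Let $g,g'$ be independent standard Gaussians and $\sigma>0$. As a function of $b^2$, the quantity $\mathbb E|b+\sigma g|$ has the decreasing derivative $\mathbb P(|\sigma g|\le|b|)/(2|b|)$, so it is concave. Jensen's inequality gives
$$\mathbb E|b+\sigma g|\ge\mathbb E|bg'+\sigma g|=\sqrt{2/\pi}\sqrt{b^2+\sigma^2}.$$

Finally, let $m=\max(m_4,3)$. Expanding the fourth power gives $\|X-b\|_4\le m^{1/4}\|X-b\|_2$. Hence $\|X\|_4^2\le(1+\sqrt m)\|X\|_2^2$. Combine this with Hölder's inequality $\|X\|_2^3\le\|X\|_1\|X\|_4^2$. ∎

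# C PROOF OF THEOREM 1

## C.1 THE UPPER BOUND

For admissible $\lambda$, put $L_t=(\lambda_tI-P_{t+1})^{-1}P_{t+1}$ and $Y_t=A_tS_t+B_tU_t+D_t\xi_t$. The following is the usual completion of squares.

**Lemma 3.** *Every causal pair satisfies*
$$\mathcal C(U,v)-\sum_t\lambda_t\mathbb E|v_t|^2=\Gamma(\lambda)+\sum_t\mathbb E|U_t-K_tS_t|^2_{R_t+B_t^\top M_tB_t}-\sum_t\mathbb E|v_t-L_tY_t|^2_{\lambda_tI-P_{t+1}}. \tag{8}$$

*Proof.* Apply (3) to $S_{t+1}=Y_t+v_t$. Independence of $\xi_t$ gives
$$\mathbb E|Y_t|^2_{M_t}=\mathbb E|A_tS_t+B_tU_t|^2_{M_t}+\operatorname{tr}(\Sigma_tM_t).$$
By the definition of $P_t$ and $K_t$,
$$|s|^2_{Q_t}+|u|^2_{R_t}+|A_ts+B_tu|^2_{M_t}=|s|^2_{P_t}+|u-K_ts|^2_{R_t+B_t^\top M_tB_t}.$$
Sum over $t$. The terms $\mathbb E|S_t|^2_{P_t}$ telescope. ∎

Taking $U_t=K_tS_t$ gives
$$\mathcal C(U,v)\le\Gamma(\lambda)+\delta^2\sum_t\lambda_t\qquad\text{whenever }\mathbb E|v_t|^2\le\delta^2\text{ for all }t. \tag{9}$$
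With Lemma 1(a), this proves Theorem 1(a).

## C.2 AN AFFINE ADVERSARY FOR THE POOLED BUDGETS

Let $g_t\sim\mathcal N(0,I_n)$ be independent of each other and of everything else. Let $\mathcal F_t$ be generated by the seed and $(\xi_j,g_j)_{j<t}$. Let $\mathcal H_t\subset L^2$ be the span of $1$ and the coordinates of $(\xi_j,g_j)_{j<t}$.

**Lemma 4.** *For every $\eta>0$ there is a process $v^\circ$ such that $v_t^\circ$ has coordinates in $\mathcal H_{t+1}$, $\mathbb E|v_t^\circ|^2\le\delta^2$, and*
$$\mathcal C(U,v^\circ)\ge J^{\rm sh}(\delta)-\eta$$
*for every square-integrable $(\mathcal F_t)$-adapted $U$. If all $D_t$ vanish, $v^\circ$ does not involve $\xi$.*

*Proof.* Take $\sigma>0$ with $\delta_\sigma:=\delta-\sigma\sqrt n>0$. Consider the model with nominal noise $D_t\xi_t+\sigma g_t$. It has the same Riccati matrices, and
$$\mathcal C_\sigma(U,v)=\mathcal C(U,\sigma g+v),\qquad \Gamma_\sigma(\lambda)=\Gamma(\lambda)+\sigma^2\sum_t\operatorname{tr}M_t.$$
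In this model, let $(U^\lambda,v^\lambda)$ be the processes generated by $U_t=K_tS_t$ and $v_t=L_tY_t$. They are affine in the noise, and both sums of squares in (8) vanish on them.

**Step 1: $U^\lambda$ is a best response to the fixed process $v^\lambda$.** Replace $U^\lambda$ by $U^\lambda+xU'$, where $x\in\mathbb R$ and $U'$ is adapted and square-integrable. Keep the random variables $v_t^\lambda$ fixed. The expressions inside the squares in (8) are then proportional to $x$, so
$$\mathcal C_\sigma(U^\lambda+xU',v^\lambda)=\mathcal C_\sigma(U^\lambda,v^\lambda)+cx^2$$
for some constant $c$. Costs are nonnegative for all $x$, so $c\ge0$. Consequently, for every adapted $U$,
$$\mathcal C_\sigma(U,v^\lambda)\ge\mathcal C_\sigma(U^\lambda,v^\lambda)=\Gamma_\sigma(\lambda)+\sum_t\lambda_t\mathbb E|v_t^\lambda|^2. \tag{10}$$

**Step 2: the gradient.** The admissible set is open and nonempty, and the matrices $P_t,M_t,K_t,L_t$ are smooth on it. Apply (8) with multipliers $\lambda'$ to the fixed pair $(U^\lambda,v^\lambda)$. Both sums of squares are $O(|\lambda'-\lambda|^2)$. Hence
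$$\partial\Gamma_\sigma/\partial\lambda_t=-\mathbb E|v_t^\lambda|^2 .$$

**Step 3: an interior minimizer.** Minimize
$$\Gamma_\sigma(\lambda)+\sum_t\big(\lambda_t\delta_\sigma^2+\sigma^2/\lambda_t\big)$$
over admissible $\lambda$. On a sublevel set, each $\lambda_t$ is bounded above and away from zero, and each $M_t$ is bounded. So $\lambda_tI-P_{t+1}=\lambda_t^2(\lambda_tI+M_t)^{-1}$ is uniformly positive definite there. By backward induction on $t$, every limit point of the sublevel set is admissible. A minimizer $\lambda$ therefore exists, and Step 2 gives
$$\mathbb E|v_t^\lambda|^2=\delta_\sigma^2-\sigma^2/\lambda_t^2 .$$
In particular $\sigma/\lambda_t\le\delta$.

**Step 4: conclusion.** Set $v_t^\circ=\sigma g_t+v_t^\lambda$. Its $L^2$ norm is at most $\sigma\sqrt n+\delta_\sigma=\delta$. By (10) and (5),
$$\mathcal C(U,v^\circ)\ge\Gamma(\lambda)+\delta_\sigma^2\sum_t\lambda_t-\sum_t\frac{\sigma^2}{\lambda_t}\ge\Big(\frac{\delta_\sigma}{\delta}\Big)^2J^{\rm sh}(\delta)-T\sigma\delta .$$
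Take $\sigma$ small. ∎

## C.3 CAUSAL ROUNDING AND PROJECTION

Let $\Pi$ be the orthogonal projection of $L^2$ onto $\mathcal H_T$, applied to vectors coordinatewise. It has two properties.

- It commutes with deterministic matrices. Hence $\mathbb E|\Pi X|_Q^2\le\mathbb E|X|_Q^2$ for $Q\succeq0$.
- It maps $L^2(\mathcal F_t)$ into $\mathcal H_t$, because $\xi_j$ and $g_j$ are orthogonal to $L^2(\mathcal F_t)$ for $j\ge t$.

**Lemma 5.** *Suppose $\kappa<\infty$. For every random vector $X$ with coordinates in $\mathcal H_t$, there is an $\mathcal F_t$-measurable $\hat X$, independent of the seed, such that $\Pi\hat X=X$ and $|\hat X|^2\le\kappa^2\mathbb E|X|^2$ almost surely.*

*Proof.* Fix a coordinate $X_i$. By Lemma 2, every $Y\in\mathcal H_t$ satisfies
$$|\mathbb E[X_iY]|\le\|X_i\|_2\|Y\|_2\le\kappa\|X_i\|_2\|Y\|_1 .$$
By Hahn–Banach, the functional $Y\mapsto\mathbb E[X_iY]$ extends with the same bound to all integrable functions of $(\xi_j,g_j)_{j<t}$. The extension is represented by a function $\hat X_i$ of these variables with $\|\hat X_i\|_\infty\le\kappa\|X_i\|_2$. The difference $\hat X_i-X_i$ lies in $L^2(\mathcal F_t)$ and is orthogonal to $\mathcal H_t$, so $\Pi\hat X_i=X_i$. Sum the squared bounds over $i$. ∎

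**Proof of Theorem 1(b).** Apply Lemma 5 to each $v_t^\circ$ from Lemma 4. This gives an $\mathcal F_{t+1}$-measurable $\hat v_t$ with $|\hat v_t|\le\kappa\delta$ and $\Pi\hat v_t=v^\circ_t$. By Lemma 1(b), it defines a legal adversary of radius $\kappa\delta$ for every $\ell$.

Run any policy against it, and let $(S,U)$ be the resulting adapted trajectory. We may assume that its expected cost is finite. Since $R_t\succ0$, the actions and hence the states are square-integrable. Applying $\Pi$ to (7) gives
$$\Pi S_{t+1}=A_t\Pi S_t+B_t\Pi U_t+D_t\xi_t+v_t^\circ,\qquad \Pi S_0=s_0 .$$
The process $\Pi U$ is adapted. Therefore
$$\mathcal C(U,\hat v)\ge\mathcal C(\Pi U,v^\circ)\ge J^{\rm sh}(\delta)-\eta .$$
Take the infimum over policies and let $\eta\to0$. ∎

## C.4 THE DISTRIBUTION-FREE BOUND

By (5) and part (b), $J^{\rm sh}(\delta)\le\kappa^2J^{\rm sh}(\delta/\kappa)\le\kappa^2J_\ell(\delta)$ when $\kappa<\infty$. It remains to prove the factor $1+\pi/2$.

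Let $J_{\rm noise}$ be the minimal cost over adapted controls when $s_0=0$ and $v=0$. Let $J_{\rm det}$ be the shared value at radius $\delta$ of the noiseless model, which has $D_t=0$ and the original $s_0$.

**Upper bound on $J^{\rm sh}$.** Take $v^\circ$ from Lemma 4 for the original model. Build an adapted control as a sum of two parts. The first controls the system started at $0$ and driven only by $D_t\xi_t$, at cost $J_{\rm noise}$. The second applies a nearly optimal shared policy to the noiseless system driven by $v^\circ$. By (9), its cost is at most $J_{\rm det}+\eta$. The two trajectories add, so Lemma 4 and Minkowski's inequality give, as $\eta\to0$,
$$J^{\rm sh}(\delta)\le\big(\sqrt{J_{\rm noise}}+\sqrt{J_{\rm det}}\big)^2. \tag{11}$$

**Lower bound on $J_\ell$.** Apply Lemma 4 to the noiseless model at radius $\sqrt{2/\pi}\,\delta$. The resulting $v^\circ$ involves only $g$. Lemma 5, applied to the Gaussian variables alone, rounds it to a function $\hat v$ of $g$ with $|\hat v_t|\le\delta$.

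Run any finite-cost policy against $\hat v$ in the original model. Project its trajectory onto two orthogonal subspaces.

- On the span of $1$ and $g$, we obtain an adapted response to $v^\circ$ in the noiseless model. By Lemma 4 and (5), it costs at least $\frac2\pi J_{\rm det}-\eta$.
- On the span of $\xi$, both $s_0$ and $\hat v$ vanish. We obtain an adapted control of the nominal model started at $0$, which costs at least $J_{\rm noise}$.

Bessel's inequality gives $J_\ell(\delta)\ge J_{\rm noise}+\frac2\pi J_{\rm det}$. By Cauchy–Schwarz, the right side of (11) is at most $(1+\frac\pi2)(J_{\rm noise}+\frac2\pi J_{\rm det})$. This proves (c). ∎

## C.5 INFINITE HORIZON

Costs are nonnegative, so the infinite-horizon robust value dominates every finite-horizon one. This gives (b) and (c).

Suppose $J:=J^{\rm sh}(\delta)$ is finite. For each horizon $T$, choose multipliers that are optimal in (4) up to $1/T$. Then $\lambda_t\le(J+1)/\delta^2$. We also have $K_t^\top R_tK_t\preceq P_t\prec\lambda_{t-1}I$ for $t\ge1$, and $|K_0s_0|^2_{R_0}\le J+1$. Along a diagonal subsequence, the first action and all later gains converge, which defines a linear policy.

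Fix an adversary for this policy and realize it as a process $v$ by Lemma 1(a). By (9), the horizon-$T$ policy costs at most $J+1/T$ against the same process. The expected cost of any fixed number of steps is continuous in the gains. So every partial cost of the limit policy is at most $J$, and monotone convergence finishes the proof. ∎

# D PROOF OF THEOREM 2

All models in this section have $B_t=0$, and $Q_t=0$ for $t<T$. By (9), any causal $v$ with $\mathbb E|v_t|^2\le\delta^2$ gives the lower bound $\mathbb E|S_T|^2_{Q_T}$ on $J^{\rm sh}(\delta)$. Upper bounds on $J_\ell\le J_2$ come from Lemma 1(a).

**Part (a).** Choose $X=b+\sum_{t<T-1}a_t^\top\xi_t$ with $\|X\|_2=1$ and $\rho\|X\|_1<1$. Consider a scalar model with $s_0=b/\eta$ and $Q_T=1$. For $t<T-1$, take $A_t=1$ and $D_t=a_t^\top/\eta$. At the last step, take $A_{T-1}=\eta$ and $D_{T-1}=0$. Then
$$S_T=X+\eta\sum_{t<T-1}v_t+v_{T-1}.$$
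Taking $v_{T-1}=\delta X$ and all other perturbations zero shows that $J^{\rm sh}(\delta)\ge(1+\delta)^2$.

A rectangular adversary of radius $\rho\delta$ has $\mathbb E[Xv_{T-1}]\le\rho\delta\|X\|_1$, since $X$ is $\mathcal F_{T-1}$-measurable. Hence
$$\sqrt{J_2(\rho\delta)}\le\big(1+2\rho\delta\|X\|_1+\rho^2\delta^2\big)^{1/2}+\eta T\rho\delta .$$
This is less than $1+\delta$ if first $\delta$ and then $\eta$ are chosen small. ∎

For the remaining parts, write $\mathrm{OPT}=\max_{x\in\{\pm1\}^r}|x|_\Omega^2$ for an $r\times r$ matrix $\Omega\succeq0$. We use two published facts.

- **(F1)** Approximating OPT within any constant factor below $\pi/2$ is NP-hard (Briët et al., 2017).
- **(F2)** For each $\eta>0$ there are $\Omega\ne0$ and $\Xi\succeq0$ with unit diagonal such that $\operatorname{tr}(\Omega\Xi)\ge(\pi/2-\eta)\mathrm{OPT}$. This is due to Grothendieck; see Alon & Naor (2006).

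By convexity, $|x|^2_\Omega\le\mathrm{OPT}$ on $[-1,1]^r$. Averaging over signs gives $\|\Omega\|\le\operatorname{tr}\Omega\le\mathrm{OPT}$.

**Part (c).** Fix a small constant $\eta$. Put $m=\lceil r/\eta^2\rceil$, $T=rm+1$, $G=\lceil T/\eta\rceil$ and $\delta=1$. The state $(x,y)\in\mathbb R\times\mathbb R^r$ starts at zero and evolves as
$$x_{t+1}=v_t^x,\qquad y_{t+1}=y_t+\frac Gm\,x_t\,e_{\lceil t/m\rceil}+v_t^y,$$
where $e_1,\dots,e_r$ is the standard basis and $e_0:=0$. The terminal cost is $|y_T/G|^2_\Omega$, and
$$\frac{y_T}G=\frac1m\sum_{t=1}^{rm}v^x_{t-1}e_{\lceil t/m\rceil}+\frac1G\sum_{t<T}v_t^y. \tag{12}$$
Playing a constant sign in each block of $m$ steps gives $J_\infty(1)\ge\mathrm{OPT}$.

For an arbitrary rectangular adversary, split each $v^x_t$ into its conditional mean and a martingale difference. The conditional means contribute a vector in $[-1,1]^r$ to (12). The martingale part has $L^2$ norm at most $\sqrt{r/m}\le\eta$. The last sum has $L^2$ norm at most $T/G\le\eta$. Therefore
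$$\mathrm{OPT}\le J_\ell(1)\le(1+2\eta)^2\mathrm{OPT}.$$
The model has polynomial size, and $J_\ell(\rho)=\rho^2J_\ell(1)$ by homogeneity. A number in either interval of the theorem thus approximates OPT within $\rho^2(1+2\eta)^2$. This is below $\pi/2$ for small $\eta$, and (F1) applies. ∎

**Part (b).** The upper bounds are Theorem 1(c). For the lower bounds, use the model above with $\Omega$ and $\Xi$ from (F2), and put $\beta=\operatorname{tr}(\Omega\Xi)$.

Let $\xi_0$ be $\mathcal N(0,I_r/p)$ with probability $p$, and zero otherwise. Set $Z=\Xi^{1/2}\xi_0$. For a constant $a\ge0$, add the noise $GaZ$ to $y_1$, which adds $aZ$ to (12).

The perturbation $v^x_{t-1}=Z_{\lceil t/m\rceil}$ has mean square one, so $J^{\rm sh}(1)\ge(1+a)^2\beta$. On the other hand, $\mathbb E|Z|_\Omega\le\sqrt{p\beta}$. The decomposition in part (c) then gives
$$\sqrt{J_2(1)}\le\Big(a^2\beta+\mathrm{OPT}+2a\sqrt{p\beta\,\mathrm{OPT}}\Big)^{1/2}+2\eta\sqrt{\mathrm{OPT}} .$$
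With $a=0$, $p=1$ and $\eta\to0$, the ratio approaches $\pi/2$. With $a=2/\pi$ and $p,\eta\to0$, it approaches $(1+a)^2/(a^2+2/\pi)=1+\pi/2$. ∎

# E AVERAGE COST AND ROBUST Q-LEARNING

Write $c(s,u)=|s|_Q^2+|u|_R^2$.

**Lemma 6.** *Let $0\preceq P\prec\lambda I$, $M=M_\lambda(P)$ and $0\le\theta<1$. Suppose that, for all $s$,*
$$(1-\theta)\,c(s,Ks)+|(A+BK)s|_M^2\le|s|_P^2 .$$
*Then $\bar J^K_\ell(\delta)\le(\lambda\delta^2+\operatorname{tr}(\Sigma M))/(1-\theta)$.*

*Proof.* Lemma 1(a) and (3) give
$$(1-\theta)\,\mathbb Ec(S_t,KS_t)+\mathbb E|S_{t+1}|_P^2\le\mathbb E|S_t|_P^2+\lambda\delta^2+\operatorname{tr}(\Sigma M).$$
Sum over $t\le T$ and divide by $T$. ∎

## E.1 PROOF OF THEOREM 3

The Lyapunov equation of a stabilizing feedback gives $P\succ0$ with $\mathcal R(P)\prec P$. Since $M_\lambda(P)\to P$ as $\lambda\to\infty$, problem (6) is feasible. Lemma 6 with $\theta=0$ gives the claim about feedbacks, and hence the first inequality.

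Let $J_T^{\rm sh}$ denote the horizon-$T$ shared value. By Theorem 1, it remains to prove
$$\bar J^{\rm sh}(\delta)\le\liminf_{T\to\infty}J_T^{\rm sh}(\delta)/T. \tag{13}$$
We may assume that the right side is finite.

Take multipliers that are optimal in (4) up to $1$. Put $X_t=P_t^{-1}\preceq Q^{-1}$ and $\tau_t=1/\lambda_t$. Then $M_t^{-1}=X_{t+1}-\tau_tI$. The Woodbury identity gives $X_t=\mathcal G(X_{t+1}-\tau_tI)$, where
$$\mathcal G(Y):=\mathcal R(Y^{-1})^{-1}=Q^{-1}-Q^{-1}A^\top\big(Y+BR^{-1}B^\top+AQ^{-1}A^\top\big)^{-1}AQ^{-1}.$$
Matrix inversion is operator convex and decreasing. So $\mathcal G$ is concave and increasing, and the objective of (4) is convex in $(X,\tau)$. Relaxing the recursion to $X_t\preceq\mathcal G(X_{t+1}-\tau_tI)$ gives the convex program mentioned in Section 2.1, also for time-varying data.

Let $\bar X$ and $\bar\tau$ be the averages of $X_{t+1}$ and $\tau_t$ over $t<T$. Jensen's inequality yields
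$$\bar X+\frac{X_0-X_T}T\preceq\mathcal G(\bar X-\bar\tau I),\qquad \frac{\delta^2}{\bar\tau}+\operatorname{tr}\big(\Sigma(\bar X-\bar\tau I)^{-1}\big)\le\frac{J_T^{\rm sh}(\delta)+1}T .$$
Since $0\prec\bar\tau I\prec\bar X\preceq Q^{-1}$, we may pass to a limit $(X,\tau)$ along horizons that attain the limit inferior. The second inequality and $\Sigma\succ0$ force $\tau>0$ and $X\succ\tau I$. The first then says that $(\lambda,P)=(1/\tau,X^{-1})$ is feasible in (6). The second bounds its objective value and proves (13). ∎

## E.2 PROOF OF THEOREM 4

**Regression error.** The conditional mean of $S_{k+1}^\top MS_{k+1}$ given $z=(S_k,U_k)$ is $z^\top H(M)z+\operatorname{tr}(\Sigma M)$, where $H(M)=[A\ B]^\top M[A\ B]$. It lies in the span of the features.

Stability bounds the eighth moments of $(S_k,U_k)$ uniformly in $k$. Replace the state $j$ steps earlier by an independent stationary one, keeping all later noise. This changes each entry of $\phi\phi^\top$ by $O(\varrho^j)$ in $L^2$, for some $\varrho<1$. The biases and autocovariances of these entries therefore decay geometrically, and the empirical Gram matrix has mean squared error $O(1/N)$.

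The products of the features with the regression residuals of the entries of $S_{k+1}S_{k+1}^\top$ are martingale differences with bounded variance. Their averages also have mean square $O(1/N)$.

The limiting Gram matrix is positive definite, and $\|M\|_F\le\operatorname{tr}M$ for $M\succeq0$. Let $\epsilon\le1$. By Chebyshev's inequality, with probability at least $1-c_1/(N\epsilon^2)$, the errors of $\hat H(M)$ and $\hat h(M)$ are at most $\epsilon\operatorname{tr}M$ for all $M\succeq0$ simultaneously. On this event,
$$0\preceq\bar H(M)-H(M)\preceq2\epsilon\operatorname{tr}(M)I,\qquad 0\le\bar h(M)-\operatorname{tr}(\Sigma M)\le2\epsilon\operatorname{tr}M. \tag{14}$$

**Every recorded bound is valid.** By (14) and the stopping rule,
$$c(s,Ks)+|(A+BK)s|_M^2\le|s|_P^2+\epsilon|s|^2 .$$
Since $\mu|s|^2\le c(s,Ks)$, Lemma 6 applies with $\theta=\epsilon/\mu$.

**Some recorded bound is small.** Choose $(\lambda^*,P^*)$ feasible in (6) with value at most $\bar J^{\rm sh}+\epsilon$, and let $M^*=M_{\lambda^*}(P^*)$. Then
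$$\mu\le\lambda^*\le\frac{\bar J^{\rm sh}+1}{\delta^2},\qquad \operatorname{tr}M^*\le b:=\frac{\bar J^{\rm sh}+1}{\lambda_{\min}(\Sigma)}.$$
For small $\epsilon$, the grid contains $\lambda=a\lambda^*$ with
$$1+4\epsilon b/\mu\le a\le(1+\epsilon)(1+4\epsilon b/\mu)\le2.$$
We have $M_\lambda(aP^*)=aM^*$, and by (14),
$$C+\bar H(aM^*)\preceq C+aH(M^*)+4\epsilon bI\preceq a\big(C+H(M^*)\big).$$
Thus the update $P\mapsto P^+$ sends $aP^*$ to a matrix that is at most $a\mathcal R(M^*)\preceq aP^*$.

The map $\bar H$ is linear and preserves positive semidefiniteness, so it is monotone. Hence the update is monotone, and its iterates from $0$ increase and stay below $aP^*\prec\lambda I$. Each iteration that does not stop raises the trace by more than $\epsilon$, so the loop stops within the allowed number of iterations. At that point $M\preceq aM^*$, and the recorded bound is at most
$$\frac{a\,(\bar J^{\rm sh}+\epsilon+2\epsilon b)}{1-\epsilon/\mu}\le\bar J^{\rm sh}+c_2\epsilon .$$
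Theorem 3 completes the proof. ∎

# F KULLBACK–LEIBLER UNCERTAINTY SETS

Let $\xi_t$ be Gaussian and $T$ finite. Let $J_{\rm KL}(\delta)$ be the robust value for the sets $\{q:\mathrm{KL}(q\,\|\,p_t(\cdot|s,u))\le\delta\}$. With shared multipliers, the dual backup is
$$2\lambda_t\delta+2\lambda_t\log\mathbb E\exp\big(V(S')/(2\lambda_t)\big).$$
This is the recursion of risk-sensitive control (Jacobson, 1973; Hansen & Sargent, 2008).

Put $G_t=D_t^\top P_{t+1}D_t$, and call $\lambda$ admissible if $G_t\prec\lambda_tI$ for all $t$. A Gaussian integral gives $P_t=\mathcal R_t(M_t)$, where now
$$L_t=(\lambda_tI-G_t)^{-1}D_t^\top P_{t+1},\qquad M_t=P_{t+1}+P_{t+1}D_tL_t.$$
The shared value $J^{\rm sh}_{\rm KL}(\delta)$ is the infimum of $\Gamma_{\rm KL}(\lambda)+2\delta\sum_t\lambda_t$, where
$$\Gamma_{\rm KL}(\lambda)=|s_0|^2_{P_0}-\sum_t\lambda_t\log\det(I-G_t/\lambda_t).$$

**Theorem 5.** $J_{\rm KL}(\delta)\le J^{\rm sh}_{\rm KL}(\delta)\le J_{\rm KL}(\pi\delta/2)$.

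*Proof.* The first inequality follows by backward induction from the Gibbs variational inequality.

For the second, replace the noise $\xi_t$ by $v_t+\Lambda_t^{1/2}\xi_t$, where $v_t$ is $\mathcal F_t$-measurable and $\Lambda_t\succ0$ is deterministic. Its conditional law $q_t=\mathcal N(v_t,\Lambda_t)$ has divergence $d_t=|v_t|^2/2+k_t$ from $\mathcal N(0,I)$, with $k_t\ge0$ deterministic. The Gibbs identity replaces (3), and (8) becomes
$$\mathcal C-2\sum_t\lambda_t\mathbb Ed_t=\Gamma_{\rm KL}(\lambda)+\sum_t\mathbb E|U_t-K_tS_t|^2_{R_t+B_t^\top M_tB_t}-2\sum_t\lambda_t\,\mathbb E\,\mathrm{KL}(q_t\|q_t^\lambda),$$
where $q_t^\lambda=\mathcal N\big(L_t(A_tS_t+B_tU_t),\,(I-G_t/\lambda_t)^{-1}\big)$.

Generate a trajectory with $U_t=K_tS_t$ and $q_t=q_t^\lambda$, and then fix the process $(v,\Lambda)$. The last two sums are quadratic in a change of control, and of second order in a change of $\lambda$. Steps 1 and 2 of Lemma 4 therefore apply. The generated control is optimal among adapted controls, and $\partial\Gamma_{\rm KL}/\partial\lambda_t=-2\mathbb Ed_t$.

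Minimize $\Gamma_{\rm KL}(\lambda)+\sum_t(2\delta\lambda_t+\sigma^2/\lambda_t)$. On sublevel sets, each $\lambda_t$ is bounded above and away from zero, and the log-determinants keep $I-G_t/\lambda_t$ uniformly positive definite. So an admissible minimizer exists. It satisfies $2\mathbb Ed_t=2\delta-\sigma^2/\lambda_t^2$. Against the corresponding noise, every adapted control costs at least $J^{\rm sh}_{\rm KL}(\delta)-T\sigma\sqrt{2\delta}$.

The coordinates of $v_t$ lie in $\mathcal H_t$. Round $v_t$ by Lemma 5 and keep $\Lambda_t$. The conditional divergence is now almost surely at most
$$\frac\pi2\cdot\frac{\mathbb E|v_t|^2}2+k_t\le\frac\pi2\,\delta .$$
By convexity and data processing, the same bound holds for the law of the next state given the observed history. The projection argument of Section C.3 shows that every policy costs at least $J^{\rm sh}_{\rm KL}(\delta)-T\sigma\sqrt{2\delta}$ against this adversary. Let $\sigma\to0$. ∎
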